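# Corralling Black Boxes: The Price of Combining Exponentially Many Linear Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $M$ adversarial linear bandit algorithms when all that is assumed is a regret bound $c\sqrt n$ over $n$ rounds, each against its own class of policies. Existing methods either pay polynomially in $M$ or rebuild the base algorithms around hand-designed loss estimators. We show that neither is necessary. On the Euclidean ball, any such algorithms can be combined with regret $\tilde O(c\sqrt T+\sqrt{T\log M})$, where the dimension $d$ enters only through logarithms. On the $\ell_p$ ball with $p\in(1,2]$, the bound is multiplied by $d^{1/p-1/2}$, and we prove that this factor is necessary in both terms. Logarithmic dependence on $M$ is possible on every compact action set, with a factor of at most $d^{3/2}$. If the losses include an intercept, the factor is $\sqrt d$, which is again optimal. The reduction is information-theoretic. It encodes each real observation into simulated games, one for each base algorithm.

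## 1 Introduction

Given $M$ bandit algorithms, we would like a single algorithm that competes with every policy that any of them competes with. Only one action is played per round, so most base algorithms do not receive the feedback they asked for. CORRAL (Agarwal et al., 2017) handles this for base algorithms that are stable under importance weighting, with an overhead of order $\sqrt{MT}$. Without structure on the actions this cannot be improved, since $M$ constant algorithms already form an $M$-armed bandit.

Linear bandits do have structure: $M$ static experts can be combined with regret $O(\sqrt{dT\log M})$ (Bubeck et al., 2012). Luo, Zhang, Zhao and Zhou (2022) asked whether logarithmic dependence on $M$ is also possible for learning algorithms. They gave a recipe and carried it out for copies of particular mirror descent algorithms. The recipe requires opening up the base algorithm. One must design a new loss estimator, redo the regret analysis, and find a bias that cancels the resulting stability term. It does not say whether such a design exists for a given collection of algorithms. This leaves the general question: *can arbitrary linear bandit algorithms be corralled with logarithmic dependence on their number, and at what price?*

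We show that they can. Suppose each base algorithm has regret at most $c\sqrt n$ over $n$ rounds against every policy in its class. Our meta algorithm competes with the union of the classes with regret

$$\tilde O\Big(\mathrm{Price}(\mathcal X)\cdot\big(c+\sqrt{\log M}\big)\sqrt T\Big).$$

The price depends only on the action set $\mathcal X\subset\mathbb R^d$.

| Action set | Price | Optimal up to logarithms? |
|---|---|---|
| Euclidean ball | $1$ | yes |
| $\ell_p$ ball, fixed $p\in(1,2]$ | $d^{1/p-1/2}$ | yes |
| any compact set, losses with an intercept | $\sqrt d$ | yes, in the worst case |
| any compact set | $d^{3/2}$ | open |

Thus corralling on the Euclidean ball is essentially free for up to $e^{c^2}$ base algorithms. For $p<2$, a multiplicative loss is unavoidable, so the additive overhead obtained by Luo et al. for their base algorithms does not extend to general ones.

Two qualifications apply throughout. First, the base guarantees must hold against adaptive adversaries, for a fixed comparator, at a horizon polynomially larger than $T$. Second, the meta algorithm computes exact expectations over simulated runs and solves a fixed-point problem, and we make no claim about its running time.

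Section 3 gives the reduction, Section 4 treats $\ell_p$ balls, and Section 5 treats arbitrary action sets.

**High-level ideas.** On a continuous domain, no two base algorithms need ever play the same action. A black box also cannot be handed a loss estimator, because it expects the exact loss of its own action under a bounded loss vector. We therefore let each base algorithm play a separate virtual game, with many virtual rounds per real round. Three ideas connect these games to the real one.

First, the virtual losses are mostly Gaussian noise, and the real observation is encoded in their correlations. Their sum is, up to scaling and a negligible error, an unbiased estimate of the real loss. The number of virtual rounds this takes is governed by the Fisher information of the base algorithm's queries.

Second, a base algorithm that is poorly served by the real action needs more virtual time. Virtual time therefore plays the role of the stability term, and it can be cancelled by a bias without looking inside the algorithm. On curved domains, disagreement among the base algorithms moves their average into the interior. This makes room for isotropic exploration, which serves all of them at once.

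Third, a base algorithm may partly decode the observation and do better in its virtual game than its recommendation does in the real one. We make this advantage linear in $\ell_t-m$, where $m$ is a guess of the loss. Randomizing the guess then removes the advantage for every $\ell_t$ simultaneously.

**Related work.** Foster et al. (2020) and Dann et al. (2023) also combine base algorithms that satisfy stability conditions, but not with logarithmic dependence on $M$. Our outer layer, exponential weights with a negative bias, is taken from Luo et al. (2022), who build on Auer et al. (2002) and Foster et al. (2020). We use one bound $c$ for all base algorithms, since different bounds cannot in general be matched simultaneously (Marinov and Zimmert, 2021).

Recent work on switching regret covers convex bandits (Liu et al., 2025), an unknown number of switches (M. Zhang, 2026), and unconstrained domains (Rumi et al., 2026; Jacobsen et al., 2026). These papers do not combine arbitrary bandit algorithms on a bounded domain.

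Exploring in proportion to the distance from the boundary goes back to Abernethy and Rakhlin (2009) and Bubeck et al. (2012); see also Bubeck et al. (2018), Kerdreux et al. (2021) and Mayo (2026). Our encoding adapts the feedback code of Schalkwijk and Kailath (1966) and the insider's strategy of Kyle (1985). The random guess solves an expected variational inequality (B. H. Zhang et al., 2025), by the no-regret argument also used by Farina and Perdomo (2026).

## 2 Problem Setup and Notations

**Problem setup.** Let $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. Define $\|\ell\|_*=\max_{x\in\mathcal X}|\langle\ell,x\rangle|$ and $\mathcal L=\{\ell:\|\ell\|_*\le1\}$. In round $t$, an adversary who has seen the earlier actions chooses a context $z_t$ and a loss $\ell_t\in\mathcal L$. The learner sees $z_t$, plays $x_t\in\mathcal X$, and observes $\langle\ell_t,x_t\rangle$. The regret against a fixed policy $\pi$, mapping contexts to $\mathcal X$, is

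$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle\ell_t,x_t-\pi(z_t)\rangle .$$

With $z_t=t$, policies are comparator sequences.

We identify an algorithm with its map from the observed history and current context to the distribution of its next action. It is a **$(c,N)$-learner** for a class $\Pi$ if $\mathrm{Reg}_N(\pi)\le c\sqrt N$ for every $\pi\in\Pi$ and every adversary. We are given $(c,N)$-learners $\mathcal B_1,\dots,\mathcal B_M$ for classes $\Pi_1,\dots,\Pi_M$, with $M\ge2$. The meta algorithm knows $c$ and $N$ and may evaluate each $\mathcal B_i$ on hypothetical histories. It need not know the classes.

The classes need not have finite nets. For example, fix $b$ with $\pm b\in\mathcal X$, and consider the policies $z\mapsto\langle\theta,z\rangle b$, with $\theta$ and $z$ in the unit ball of an infinite-dimensional Hilbert space. Playing only $\pm b$ and running online gradient descent gives $c=O(1)$.

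**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the Euclidean operator norm of a matrix. We choose coordinates so that

$$\|\ell\|_*\le|\ell|\le D\|\ell\|_*\qquad\text{for all }\ell .$$

John's theorem gives $D\le\sqrt d$. For the $\ell_p$ ball with $p\le2$, the standard coordinates give $D=d^{1/p-1/2}$. The function $\mathrm{clip}_a$ is the projection onto $[-a,a]$. The notation $\tilde O$ hides polylogarithmic factors in $d,T,N$, but not in $M$. All spaces are standard Borel, and all selections are taken to be measurable.

## 3 Corralling Arbitrary Base Algorithms: A Reduction

We first isolate the property of $\mathcal X$ that the reduction needs. It compares what a base algorithm can learn from a noisy virtual loss with what the meta algorithm can learn from the real one.

**Virtual noise.** When a base algorithm is about to sample from a distribution $q$, its virtual loss will contain noise $\mathcal N(0,Q(q))$. The Fisher information of its observation is then

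$$F(q)=\int\frac{xx^\top}{x^\top Q(q)x}\,q(dx).$$

Ratios of this kind are zero at $x=0$.

**Probes.** A *probe* is a sampling scheme with three stages.

1. Draw matrices $G\in\mathbb R^{k\times d}$ and $H\in\mathbb R^{d\times k}$ such that $|G\ell|\le\|\ell\|_*$ for all $\ell$. Here $k\le d$ may be random.
2. Draw $\zeta\sim\mathcal N(0,I_k)$.
3. Play an action $x\in\mathcal X$ of which $G^\top\zeta$ is a multiple.

The feedback $\langle\ell,x\rangle$ then determines $\langle G\ell,\zeta\rangle$.

**Definition 1.** For $\kappa\ge1$, the set $\mathcal X$ is *$\kappa$-shareable* if the following hold. There is a map $q\mapsto Q(q)\succeq I/(d\kappa)$ such that $\mathbb E\|\xi\|_*^2\le1$ for $\xi\sim\mathcal N(0,Q(q))$. Moreover, for every $\gamma\in(0,1/2]$ and every distribution $\mu$ on $\mathcal X$, there are a probe and a function $V_\mu:\mathcal X\to[0,1/\gamma]$ such that:

- **(S1)** $\mathbb E[HG]=I$ and $\|H\|\le d\kappa/\gamma$.
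- **(S2)** $\mathbb E\langle\ell,x\rangle\le\int\langle\ell,x'\rangle\,\mu(dx')+2\gamma$ for all $\ell\in\mathcal L$.
- **(S3)** $\mathbb E\|H^\top F(q)H\|\le\kappa\int V_\mu\,dq$ for every distribution $q$.
- **(S4)** $\int V_\mu\,d\mu\le1$, and for each $x$ the value $V_\mu(x)$ is continuous in $\mu$ in total variation.

Informally, $V_\mu(x)$ measures how poorly the probe for $\mu$ serves an algorithm that wants to play $x$.

**Rollouts.** Fix an algorithm, its history, a context, a drift $\theta\in\mathbb R^d$ and a length $n$. A *rollout* runs the algorithm for $n$ further steps with this context and with losses $\tilde\ell_s=\theta+\xi_s$. Let $q_s$ be its action distribution at step $s$. The *transcript* consists of its actions and observations. In the *null rollout*, each $\xi_s$ is a fresh draw from $\mathcal N(0,Q(q_s))$. With the expectation taken in the null rollout, define

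$$\mathcal I(H)=\frac1n\,\mathbb E\sum_{s=1}^n\|H^\top F(q_s)H\| .$$

The next lemma places a message in the noise without changing the law of what the algorithm sees.

**Lemma 2 (Transmission).** Suppose $Q(q)\succeq\sigma^2I$ for all $q$, where $\sigma>0$. Let $H\in\mathbb R^{d\times k}$ satisfy

$$32\,\mathcal I(H)\le n,\qquad 32k\|H\|^2\le\sigma^2n^2 .$$

There is a randomized rule that takes a message $g\in\mathbb R^k$ and chooses each $\xi_s$ before the action $x_s$ is drawn, such that when $g\sim\mathcal N(0,I_k)$:

- (a) given the transcript so far, $\xi_s\sim\mathcal N(0,Q(q_s))$, so the transcript has the null law;
- (b) $\mathbb E\big[\sum_{s=1}^n\xi_sg^\top\big]=H$.

**Parameters.** Assume that $\mathcal X$ is $\kappa$-shareable and that $N\ge(C_0d\kappa T)^4$ for a large universal constant $C_0$. Set

$$n_0=\lfloor N/T\rfloor,\qquad J=\lceil\log_2n_0\rceil,\qquad B=10\sqrt{\log N},\qquad K=\sqrt{\frac{n_0}{2^{13}B^2\kappa J}},$$

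$$\lambda=192\,cB^2J^{3/2}\sqrt{\frac\kappa T},\qquad \eta=\sqrt{\frac{\log M}{\kappa T}},\qquad \beta=\lambda+6\eta\kappa,\qquad \gamma=2\eta\beta .$$

We may assume $\beta\le1/2$, since otherwise every algorithm satisfies the bound of Theorem 5. Then

$$1/T\le\gamma\le\beta/6,\qquad n_0\ge2d^4\kappa^2T^2,\qquad K\ge1.\tag{1}$$

In its virtual game, $\mathcal B_i$ is restarted every $N$ steps and receives each observation $y$ as $\mathrm{clip}_1(y/B)$. Rollouts always refer to this wrapped algorithm.

We now describe one real round, dropping the index $t$. The context, the virtual histories and the meta weights $w_1,\dots,w_M$ are given. Steps 1 and 2 also depend on guesses $\mathbf m=(m_1,\dots,m_M)\in\mathcal L^M$ of the real loss $\ell$. Step 3 explains how the guesses are drawn.

**Step 1: allocate virtual time.** For $u,j\in\{0,\dots,J-1\}$, a rollout of $\mathcal B_i$ of *type* $(u,j)$ has

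$$\text{length }\ n_02^{u+j}\qquad\text{and}\qquad\text{drift }\ \frac{2Km_i}{n_0J2^u}.$$

Let $\mathcal I_{i,u,j}$ be its functional $\mathcal I$. Let $\nu_{i,u,j}$ be the law of the action at a uniformly random step of the null rollout, and put $\nu_{i,u}=\frac1J\sum_j\nu_{i,u,j}$.

We will draw the *level* $u$ from a distribution $\omega_i$. Given $u$, type $(u,j)$ will have probability $2^{-j-1}$, and with the remaining probability there is no rollout. High levels accommodate poorly served algorithms, and large $j$ accommodates rare but large matrices $H$. Define

$$\nu_i=\sum_u\omega_{i,u}\nu_{i,u},\qquad a_i=\int x\,\nu_i(dx),\qquad \mu=\sum_iw_i\nu_i,$$

$$r_{i,u}=\int V_\mu\,d\nu_{i,u},\qquad r_i=\int V_\mu\,d\nu_i .$$

The vector $a_i$ is the recommendation of $\mathcal B_i$. Call level $u$ *good* for $i$ if $r_{i,u}\le2^u$. Goodness depends on $\mu$, and hence on all the $\omega_i$. The next lemma resolves this circularity.

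**Lemma 3.** There are $\omega_1,\dots,\omega_M$ such that, for every $i$,

$$\sum_{u\text{ good for }i}\omega_{i,u}\ge\frac12,\qquad \sum_u\omega_{i,u}2^u\le1+3\sum_u\omega_{i,u}r_{i,u}=1+3r_i.\tag{2}$$

**Step 2: transmit the observation.** Play the probe for $\mu$. For each $i$, let

$$f_i(g)=\mathrm{clip}_1\Big(\frac{\langle G(\ell-m_i),g\rangle}{2B}\Big).$$

The value $f_i(\zeta)$ is observable. Set $g_i=\zeta$ with probability $(1+f_i(\zeta))/2$, and $g_i=-\zeta$ otherwise.

Draw $u\sim\omega_i$. If $u$ is good, declare a *transmission* with probability $\big(8\sum_{u'\text{ good}}\omega_{i,u'}\big)^{-1}\le1/4$. A transmission thus occurs with probability exactly $1/8$, independently of the probe.

- In a transmission, take $j=j_u(H):=\min\{j:\mathcal I_{i,u,j}(H)\le\kappa J2^{u+j}\}$. Run type $(u,j)$ with the rule of Lemma 2 for the matrix $16BK\cdot H$ and the message $g_i$.
- Otherwise, run a null rollout or none. Choose which independently of the probe, so that given $u$ each $j$ has overall probability $2^{-j-1}$.

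Appendix A.2 verifies that this is well defined.

**Step 3: randomize the guesses.** Let $Y_i=\sum_s\langle\tilde\ell_s,x_s\rangle$ be the loss of $\mathcal B_i$ in its rollout. Let $\mathbb E^0$ denote expectation when Step 2 is run with $g_i=\zeta$. This reference law does not depend on $\ell$. Define

$$v_i(\mathbf m)=\frac{\mathbb E^0[Y_i\,G^\top g_i]}{2BK}-a_i .$$

We will show that $\langle\ell-m_i,v_i(\mathbf m)\rangle$ is, up to a negligible error, the amount by which the normalized virtual regret of $\mathcal B_i$ exceeds the real regret of $a_i$.

**Lemma 4.** There is a finitely supported distribution of $\mathbf m$ such that $\mathbb E\langle\ell-m_i,v_i(\mathbf m)\rangle\ge-1/T$ for all $i$ and all $\ell\in\mathcal L$.

> **Algorithm 1.** Start with uniform weights $w_1$. In round $t=1,\dots,T$:
>
> 1. Observe $z_t$ and draw $\mathbf m$ from the distribution of Lemma 4.
> 2. Compute $a_{t,i}$, $r_{t,i}$ and $\mu_t$ as in Step 1.
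> 3. Play the probe for $\mu_t$ and advance every virtual game as in Step 2.
> 4. Set $\hat\ell_t=\langle G\ell_t,\zeta\rangle H\zeta$ and $\hat c_{t,i}=\mathrm{clip}_{1/(2\eta)}\big(\langle\hat\ell_t,a_{t,i}\rangle\big)-\beta r_{t,i}$.
> 5. Update $w_{t+1,i}\propto w_{t,i}\exp(-\eta\hat c_{t,i})$.

**Theorem 5.** Let $\mathcal X$ be $\kappa$-shareable, let $N\ge(C_0d\kappa T)^4$, and let each $\mathcal B_i$ be a $(c,N)$-learner for $\Pi_i$. For every adversary and every $\pi\in\bigcup_i\Pi_i$, Algorithm 1 satisfies

$$\mathrm{Reg}_T(\pi)\le7\beta T+3=O\Big(\sqrt{\kappa T}\,\big(c\log^{5/2}N+\sqrt{\log M}\big)\Big).$$

The proof is in Appendix A. The required horizon $N$ does not depend on $M$.

## 4 The Optimal Price on $\ell_p$ Balls

Let $\mathcal X$ be the unit ball of a norm $\|\cdot\|_{\mathcal X}$, and suppose that $\frac12\|\cdot\|_{\mathcal X}^2$ is $\alpha$-strongly convex with respect to that norm, where $0<\alpha\le1$. For the $\ell_p$ ball with $p\in(1,2]$, this holds with $\alpha=p-1$ (Ball et al., 1994).

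Given $\mu$, put $\bar x=(1-\gamma)\int x\,d\mu$ and $\delta=1-\|\bar x\|_{\mathcal X}\ge\gamma$. Write $\bar x=(1-\delta)b$ with $\|b\|_{\mathcal X}=1$, and choose $b^*\in\mathcal L$ with $\langle b^*,b\rangle=1$. The probe has two branches.

- **Radial**, with probability $1-\delta/2$. Take $G=b^\top$ and $H=b^*/(1-\delta/2)$. Play $\pm b$ with mean $\bar x/(1-\delta/2)$.
- **Isotropic**, with probability $\delta/2$. Take $G=I/D$ and $H=\frac{2D}{\delta}(I-b^*b^\top)$. Play $\zeta/\|\zeta\|_{\mathcal X}$.

The isotropic branch transmits a whole $d$-dimensional message. Lemma 2 charges for it in operator norm rather than trace, which is why no further factor of $d$ appears.

**Theorem 6.** Such a set $\mathcal X$ is $3000D^2/\alpha^2$-shareable. In particular, on the $\ell_p$ ball with $p\in(1,2]$, under the assumptions of Theorem 5,

$$\mathrm{Reg}_T(\pi)=O\Big(\frac{d^{1/p-1/2}}{p-1}\big(c\log^{5/2}N+\sqrt{\log M}\big)\sqrt T\Big).$$

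The transmission lemma also yields a matching lower bound. It holds even if the learner is told the policy classes.

**Theorem 7.** Let $\mathcal X$ be the $\ell_p$ ball with $p\in[1,2]$. Let the contexts be $\{1,\dots,S\}$, and let $T\ge dS$. For $i\le d$, let $\Pi_i$ consist of all policies with values in $\{\pm e_i\}$. Each $\Pi_i$ has an $(O(\sqrt S),N)$-learner for every $N$. Yet for every algorithm there are an adaptive adversary and a policy $\pi\in\bigcup_i\Pi_i$ with

$$\mathrm{Reg}_T(\pi)=\Omega\Big(\frac{d^{1/p-1/2}\sqrt{ST}}{\log(2dT)}\Big).$$

Both theorems are proved in Appendix B.

**Corollary 8.** Fix $p\in(1,2]$, and let $M\ge2d^2$ and $T\ge d(c^2+\log_2M)$. For $N$ as in Theorem 5, the optimal worst-case regret for corralling $M$ many $(c,N)$-learners on the $\ell_p$ ball is

$$\tilde\Theta\big(d^{1/p-1/2}(c+\sqrt{\log M})\sqrt T\big).$$

*Proof.* The upper bound is Theorem 6. For the lower bound, first view the union in Theorem 7 as $d2^S$ singletons, each with a $(0,N)$-learner. Taking $S=\lfloor\log_2(M/d)\rfloor=\Theta(\log M)$ gives the second term. Next view it as $d$ classes, and take $S$ to be a small constant multiple of $c^2$. This gives the first term, unless $c=O(1)$, in which case the second term dominates. ∎

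**A consequence for switching regret.** On the Euclidean ball, consider comparator sequences that have $S-1$ switches and lie in an unknown $r$-dimensional subspace. Covering the switching times, an orthonormal frame and the $S$ coefficient vectors gives a $2/T$-net of size at most $T^S(3T)^{r(d+S)}$. Theorem 6 with $c=0$ then gives regret $\tilde O(\sqrt{r(S+d)T})$. Since we may take $r\le\min(S,d)$, this recovers the $\tilde O(\sqrt{dST})$ bound of Luo et al. (2022) for $p=2$, and improves it when $r\ll\min(S,d)$.

## 5 Extension to Arbitrary Action Sets

Say that the losses *have an intercept* if some $e\in\mathbb R^d$ satisfies $\langle e,x\rangle=1$ for all $x\in\mathcal X$. This covers affine losses on any compact domain, as well as finite-armed contextual bandits.

**Theorem 9.** Every compact spanning set $\mathcal X\subset\mathbb R^d$ is $2d^3$-shareable. If the losses have an intercept, it is $8d$-shareable.

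Theorem 5 therefore gives the prices $d^{3/2}$ and $\sqrt d$. The proof, in Appendix C, uses rank-one probes based on least squares.

The price $\sqrt d$ is optimal. Let $\mathcal X$ be the product of $\{1\}$ with an $\ell_1$ ball. The base algorithms and the adversary of Theorem 7 for $p=1$ apply unchanged, with the adversary setting the intercept to zero.

## 6 Conclusion and Discussions

In linear bandits, a $\sqrt n$ regret guarantee is by itself enough for corralling with logarithmic dependence on the number of algorithms. The remaining price is geometric, and on $\ell_p$ balls with $p\in(1,2]$ it is $d^{1/p-1/2}$.

Several questions remain. We do not know whether $\sqrt d$ suffices for every action set without an intercept. Our lower bound uses an adaptive adversary, so the price against oblivious ones may be smaller. It would also be useful to have an efficient implementation, and one that needs the base guarantees only at horizons close to $T$.

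## A Omitted Details for Section 3

We use one Gaussian estimate twice. If $Z$ is a centered Gaussian with standard deviation at most $1/B$, and $B\ge2$, then

$$\mathbb E(Z-\mathrm{clip}_1Z)^2\le\int_0^\infty4y\,e^{-B^2(1+y)^2/2}\,dy\le e^{-B^2/2}.\tag{3}$$

### A.1 Proof of Lemma 2

Put $A=2H/n$, so that $\|A\|^2\le\sigma^2/(8k)$. With $Q_s=Q(q_s)$, define the following functions of the transcript:

$$U_s=\frac{A^\top x_sx_s^\top A}{x_s^\top Q_sx_s},\qquad R_s=I-\sum_{s'<s}U_{s'},\qquad \hat g_s=\sum_{s'<s}\frac{A^\top x_{s'}\langle\xi_{s'},x_{s'}\rangle}{x_{s'}^\top Q_{s'}x_{s'}} .$$

Call step $s$ *active* if $R_s\succeq I/2$. The active steps form an initial segment. At an active step, set

$$\xi_s=AR_s^{-1}(g-\hat g_s)+\chi_s,\qquad \chi_s\sim\mathcal N(0,\,Q_s-AR_s^{-1}A^\top),$$

with $\chi_s$ drawn afresh. The covariance is valid because $AR_s^{-1}A^\top\preceq2AA^\top\preceq\sigma^2I$. At an inactive step, draw $\xi_s\sim\mathcal N(0,Q_s)$ afresh.

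Suppose $g\sim\mathcal N(0,I)$. We claim that, given the transcript before an active step $s$, we have $g\sim\mathcal N(\hat g_s,R_s)$. This holds for $s=1$. If it holds at $s$, then conditionally on that transcript the pair $(g,\xi_s)$ is jointly Gaussian, with

$$\xi_s\sim\mathcal N(0,Q_s),\qquad \mathbb E[\xi_sg^\top]=A .$$

The action $x_s$ is conditionally independent of this pair. Gaussian conditioning on $\langle\xi_s,x_s\rangle$ therefore gives $g\sim\mathcal N(\hat g_{s+1},R_{s+1})$. This proves the claim and (a). It also gives $\mathbb E\sum_s\xi_sg^\top=\bar nA$, where $\bar n$ is the expected number of active steps.

To bound $\bar n$, let $\bar U_s=A^\top F(q_s)A$ be the conditional mean of $U_s$. By (a),

$$\mathbb E\sum_s\|\bar U_s\|=4\,\mathcal I(H)/n\le1/8 .$$

Each $U_s$ has rank at most one, so $\|U_s\|_F=\operatorname{tr}U_s\le1/(8k)$. Orthogonality of martingale differences gives

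$$\mathbb E\Big\|\sum_s(U_s-\bar U_s)\Big\|_F^2\le\frac1{8k}\,\mathbb E\sum_s\operatorname{tr}\bar U_s\le\frac1{64}.$$

Hence $\mathbb E\|\sum_sU_s\|\le1/4$. By Markov's inequality, all steps are active with probability at least $1/2$, so $\bar n\ge n/2$.

The final rule uses the construction above with probability $n/(2\bar n)$, and the null rollout otherwise. This preserves (a), and gives $\mathbb E\sum_s\xi_sg^\top=nA/2=H$. ∎

### A.2 The Algorithm Is Well Defined

**Proof of Lemma 3.** Let $\omega=(\omega_1,\dots,\omega_M)$ range over the product of simplices. By (S4) and bounded convergence, each $r_{i,u}$ is continuous in $\omega$. Let $\Gamma(\omega)$ be the set of $\omega'$ such that, for every $i$,

$$\sum_{u:\,r_{i,u}(\omega)\le2^u}\omega'_{i,u}\ge\frac12,\qquad \sum_u\omega'_{i,u}2^u\le1+3\sum_u\omega'_{i,u}r_{i,u}(\omega).$$

The set $\Gamma(\omega)$ is convex. The graph of $\Gamma$ is closed, because a level that is good infinitely often along a convergent sequence is good in the limit.

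To see that $\Gamma(\omega)$ is nonempty, note that level $J-1$ is good, since $1/\gamma\le T\le2^{J-1}$ by (1). Let $u$ be the least good level for $i$. If $u=0$, put all mass on it. Otherwise put mass $1/2$ on each of $u-1$ and $u$. Then $\sum_{u'}\omega'_{i,u'}2^{u'}=\frac32\,2^{u-1}\le\frac32\,r_{i,u-1}$, as required.

Kakutani's theorem now gives $\omega\in\Gamma(\omega)$, which is (2). ∎

**Validity of Step 2.** Fix $i$ and a good level $u$. Since $\|F(q)\|\le d\kappa$, (S1) and (1) give

$$\mathcal I_{i,u,j}(H)\le d^3\kappa^3T^2\le\kappa2^{J-1}.$$

So $j_u(H)$ exists. By (S3) and Fubini's theorem, for every $j$,

$$\mathbb E\,\mathcal I_{i,u,j}(H)\le\kappa\int V_\mu\,d\nu_{i,u,j}\le\kappa Jr_{i,u}\le\kappa J2^u .$$

Markov's inequality at index $j-1$ gives $\Pr(j_u(H)=j)\le2^{1-j}$, which is also true for $j=0$. Given $u$, a transmission of type $(u,j)$ therefore has probability at most $2^{-j-1}$. Since $\sum_j2^{-j-1}<1$, null rollouts can supply the remaining probabilities.

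Finally, let $H'=16BK\cdot H$ and $n=n_02^{u+j_u(H)}$. Since $32(16BK)^2=n_0/(\kappa J)$,

$$32\,\mathcal I_{i,u,j_u(H)}(H')\le n,\qquad 32k\|H'\|^2\le n_0d^3\kappa T^2\le\frac{n^2}{d\kappa}.$$

So Lemma 2 applies with $\sigma^2=1/(d\kappa)$. ∎

We record two bounds. Every rollout has length at most $n_04^{J-1}\le n_0^3$, and every drift lies in $\mathcal L$. By Lemma 2(a) and Minkowski's inequality,

$$\mathbb E^0\Big(\sum_s\|\tilde\ell_s\|_*\Big)^2\le(2n_0^3)^2.\tag{4}$$

**Proof of Lemma 4.** By (4) and $\|G\|\le1$, the maps $v_i$ are bounded on $\mathcal L^M$. Run $M$ copies of projected online gradient descent on $\mathcal L$. At iteration $k$, they jointly output $\mathbf m^k$, and copy $i$ receives the linear loss $v_i(\mathbf m^k)$. On any bounded sequence of linear losses, this algorithm has regret $O(\sqrt n)$ after $n$ iterations (Zinkevich, 2003). Hence

$$\frac1n\sum_{k\le n}\langle m_i^k-\ell,v_i(\mathbf m^k)\rangle\le\frac1T$$

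for all $i$ and $\ell\in\mathcal L$, once $n$ is large enough. Take the uniform distribution on the iterates. ∎

### A.3 Bounding the Base Regret

**Lemma 10.** For every $i$ and every $\pi\in\Pi_i$,

$$\mathbb E\sum_t\langle\ell_t,a_{t,i}-\pi(z_t)\rangle\le\lambda T+\lambda\,\mathbb E\sum_tr_{t,i}+3 .$$

*Proof.* Let $\Delta_t=\sum_s\langle\tilde\ell_s,x_s-\pi(z_t)\rangle$ be the virtual regret of $\mathcal B_i$ during real round $t$. We bound $\mathbb E\sum_t\Delta_t$ from below and from above.

*Lower bound.* Condition on the past, on $(z_t,\ell_t)=(z,\ell)$ and on $\mathbf m$. Put $\Lambda=\sum_s\tilde\ell_s$, so that $\Delta_t=Y_i-\langle\Lambda,\pi(z)\rangle$.

Since $f_i$ is odd, the law of $g_i$ given $(G,H)$ has density $1+f_i$ with respect to $\mathcal N(0,I)$. The rollout depends only on $(G,H,g_i)$ and fresh randomness. Therefore

$$\mathbb E\Delta_t=\mathbb E^0\Delta_t+\mathbb E^0[\Delta_tf_i(g_i)].\tag{5}$$

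Under the reference law, each transcript has its null law. Given the transcript so far, $\xi_s$ is centered and independent of $x_s$. For type $(u,j)$, the product of probability, length and drift is $\omega_{i,u}Km_i/J$. Summing over types gives

$$\mathbb E^0\Delta_t=K\langle m_i,a_i-\pi(z)\rangle .$$

In the second term of (5), replace $f_i(g_i)$ by $Z=\langle G(\ell-m_i),g_i\rangle/(2B)$. Given $G$, this is a centered Gaussian with standard deviation at most $1/B$. By Cauchy–Schwarz, (3) and (4), the error is at most $4n_0^3N^{-25}\le1/T$.

The drift and the null rollouts are independent of $g_i$ given $(G,H)$, so they contribute nothing to $\mathbb E^0[\Lambda Z]$. Lemma 2(b) and (S1) then give

$$\mathbb E^0[\Lambda Z]=\frac18\cdot\frac{16BK}{2B}\,\mathbb E[HG](\ell-m_i)=K(\ell-m_i).$$

By the definition of $v_i$, we also have $\mathbb E^0[Y_iZ]=K\langle\ell-m_i,v_i(\mathbf m)+a_i\rangle$. Substituting in (5) and using $K\ge1$,

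$$\frac{\mathbb E\Delta_t}K\ge\langle\ell,a_i-\pi(z)\rangle+\langle\ell-m_i,v_i(\mathbf m)\rangle-\frac1T .$$

Average over $\mathbf m$ using Lemma 4, and sum over $t$. This yields

$$\mathbb E\sum_t\langle\ell_t,a_{t,i}-\pi(z_t)\rangle\le\frac1K\,\mathbb E\sum_t\Delta_t+2.\tag{6}$$

*Upper bound.* Let $\tau$ be the total number of virtual steps of $\mathcal B_i$. Say that a step *overflows* if $\|\tilde\ell_s\|_*>B$.

Before the first overflow, the vectors $\tilde\ell_s/B$ lie in $\mathcal L$. Each is chosen before the corresponding action, and that action is drawn from $\mathcal B_i$ with fresh randomness. Replace all losses by zero from the first overflow on, and pad with zeros after step $\tau$. Conditionally on everything before a restart, the next $N$ steps are then a valid game for a fresh copy of $\mathcal B_i$. At most $\lceil\tau/N\rceil$ copies are started. So the expected virtual regret before the first overflow is at most $Bc\sqrt N(1+\mathbb E\tau/N)$.

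Under the reference law, Gaussian concentration and $\mathbb E\|\xi_s\|_*^2\le1$ bound the probability that a given step overflows by $e^{-(B-2)^2/2}\le N^{-12}$. In each round, the true law has density at most $2$ with respect to the reference law. Since $Tn_0^3\le N^3$, an overflow occurs with probability at most $2N^{-9}$. By (4) and Cauchy–Schwarz, the steps from the first overflow on contribute at most $\sqrt{2N^{-9}}\cdot4\sqrt2N^3\le1$. Hence

$$\mathbb E\sum_t\Delta_t\le Bc\sqrt N\Big(1+\frac{\mathbb E\tau}N\Big)+1.\tag{7}$$

Level $u$ uses $n_0J2^u/2$ steps in expectation. By (2),

$$\frac{\mathbb E\tau}N\le\frac J{2T}\sum_t(1+3\,\mathbb Er_{t,i}).$$

Also $N\le2Tn_0$, so $\sqrt N/K\le128B\sqrt{\kappa JT}$. Substituting both bounds into (6) and (7) proves the lemma. ∎

### A.4 Bounding the Meta Regret

Let $\mathbb E_t$ condition on everything before the probe of round $t$, including $\ell_t$ and $\mathbf m$. By Definition 1,

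$$0\le r_{t,i}\le1/\gamma,\qquad \sum_iw_{t,i}r_{t,i}\le1.\tag{8}$$

By (S1), $\mathbb E_t\hat\ell_t=\ell_t$. Since $x^\top Q(q)x\le1$ on $\mathcal X$, we have $F(\nu_i)\succeq\int xx^\top d\nu_i\succeq a_ia_i^\top$. The Gaussian fourth moment and (S3) then give

$$\mathbb E_t\langle\hat\ell_t,a_{t,i}\rangle^2\le3\,\mathbb E_t|H^\top a_{t,i}|^2\le3\kappa r_{t,i}.$$

Clipping a number $y$ at $1/(2\eta)$ changes it by at most $2\eta y^2$. The clipping bias is therefore at most $6\eta\kappa r_{t,i}$, and

$$\langle\ell_t,a_{t,i}\rangle-2\beta r_{t,i}\le\mathbb E_t\hat c_{t,i}\le\langle\ell_t,a_{t,i}\rangle-\lambda r_{t,i}.\tag{9}$$

By (8) and $\gamma=2\eta\beta$, we have $|\eta\hat c_{t,i}|\le1$ and

$$\mathbb E_t\sum_iw_{t,i}\hat c_{t,i}^2\le6\kappa+2\beta^2/\gamma=6\kappa+\beta/\eta .$$

The usual analysis of exponential weights, using $e^{-y}\le1-y+y^2$ for $y\ge-1$, gives for every $i$

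$$\mathbb E\sum_t\big(\langle w_t,\hat c_t\rangle-\hat c_{t,i}\big)\le\frac{\log M}\eta+(6\eta\kappa+\beta)T\le3\beta T.\tag{10}$$

### A.5 Proof of Theorem 5

Let $\pi\in\Pi_i$. By (S2), (8) and the left side of (9),

$$\mathbb E_t\langle\ell_t,x_t\rangle\le\mathbb E_t\langle w_t,\hat c_t\rangle+2\beta+2\gamma .$$

Sum over $t$ and use $2\gamma\le\beta$, then (10), then the right side of (9). This gives

$$\mathrm{Reg}_T(\pi)\le6\beta T+\mathbb E\sum_t\langle\ell_t,a_{t,i}-\pi(z_t)\rangle-\lambda\,\mathbb E\sum_tr_{t,i}.$$

The negative term cancels the cost of virtual time in Lemma 10. What remains is $6\beta T+\lambda T+3\le7\beta T+3$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Theorem 6

Strong convexity gives, for a random vector $x$ in $\mathcal X$,

$$\alpha\,\mathbb E\|x-\mathbb Ex\|_{\mathcal X}^2\le1-\|\mathbb Ex\|_{\mathcal X}^2.\tag{11}$$

By duality, $\frac12\|\cdot\|_*^2$ is $1/\alpha$-smooth. Hence independent centered vectors satisfy $\mathbb E\|\sum_j\xi_j\|_*^2\le\alpha^{-1}\sum_j\mathbb E\|\xi_j\|_*^2$.

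Let $\mathcal Q=\mathrm{conv}\{\ell\ell^\top:\ell\in\mathcal L\}$. This is a compact convex set containing $I/d$. By the preceding inequality, $\xi\sim\mathcal N(0,\alpha W)$ satisfies $\mathbb E\|\xi\|_*^2\le1$ for every $W\in\mathcal Q$.

**The virtual noise.** Fix $q$. For $\|b\|_{\mathcal X}=1$, put $\phi_q(b)=\int\|x-b\|_{\mathcal X}^2\,dq$. Let $b_0$ minimize $\phi_q$ on the unit sphere, and choose $b_0^*\in\mathcal L$ with $\langle b_0^*,b_0\rangle=1$. The set $E=\{x:\|x-b_0\|_{\mathcal X}>1/2\}$ satisfies $q(E)\le4\phi_q(b_0)$.

On $\mathcal Q\times\mathcal Q$, consider

$$\Phi(Q_1,W)=\int_E\frac{x^\top Wx}{x^\top(Q_1+I/d)x}\,q(dx).$$

This function is continuous, convex in $Q_1$ and linear in $W$. Also $\Phi(W,W)\le q(E)$. By the minimax theorem, some $Q_1$ satisfies $\Phi(Q_1,W)\le q(E)$ for all $W$. Define

$$Q(q)=\frac\alpha3\big(Q_1+I/d+b_0^*b_0^{*\top}\big).$$

This meets the requirements on $Q$ in Definition 1.

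Outside $E$ we have $\langle b_0^*,x\rangle\ge1/2$, and so $x^\top Q(q)x\ge\alpha/12$. For every $\ell\in\mathcal L$, it follows that

$$\alpha\,\ell^\top F(q)\ell\le3q(E)+12\int\langle\ell,x\rangle^2dq\le15.\tag{12}$$

Suppose in addition that $\langle\ell,b\rangle=0$ for some $b$ on the unit sphere. Then $|\langle\ell,x\rangle|\le\|x-b\|_{\mathcal X}$. Since $\phi_q(b_0)\le\phi_q(b)$, the first inequality in (12) gives

$$\alpha\,\ell^\top F(q)\ell\le24\,\phi_q(b).\tag{13}$$

**The probe.** Use the probe of Section 4, with

$$V_\mu(x)=\frac\alpha7\Big(1+\frac{\|x-\bar x\|_{\mathcal X}^2}\delta\Big)\le\frac1\gamma .$$

Let $P=I-b^*b^\top$. For $|y|=1$, we have $\|Py\|_*\le2$ and $\langle Py,b\rangle=0$.

*(S1) and (S2).* We have $\mathbb E[HG]=b^*b^\top+P=I$ and $\|H\|\le4D^2/\gamma$. The action has mean $\bar x$, so its expected loss differs from that under $\mu$ by at most $\gamma$.

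*(S3).* Apply (12) to the radial branch, and (13) with $\ell=Py/2$ to the isotropic branch. Using $\|x-b\|_{\mathcal X}^2\le2\|x-\bar x\|_{\mathcal X}^2+2\delta^2$,

$$\mathbb E\|H^\top F(q)H\|\le\frac{30}\alpha+\frac{192D^2}{\alpha\delta}\phi_q(b)\le\frac{414D^2}\alpha\int\Big(1+\frac{\|x-\bar x\|_{\mathcal X}^2}\delta\Big)dq\le\frac{3000D^2}{\alpha^2}\int V_\mu\,dq .$$

*(S4).* Let $a=\int x\,d\mu$. Since $\|a\|_{\mathcal X}\ge1-\delta$, (11) gives

$$\int\|x-\bar x\|_{\mathcal X}^2\,d\mu\le\frac{2(1-\|a\|_{\mathcal X}^2)}\alpha+2\gamma^2\le\frac{6\delta}\alpha .$$

Hence $\int V_\mu\,d\mu\le(\alpha+6)/7\le1$. Continuity holds because $\bar x$ and $\delta\ge\gamma$ are continuous in $\mu$. ∎

### B.2 Proof of Theorem 7

**The base algorithms.** For each context, run two-armed EXP3 on $\{\pm e_i\}$, restarting it after every $\lceil N/S\rceil$ visits. At most $2S$ runs are started. Against a fixed arm and an adaptive adversary, each has expected regret $O(\sqrt{\lceil N/S\rceil})$ (Auer et al., 2002). The total is $O(\sqrt{SN})$ when $N\ge S$. For $N<S$, the trivial bound $2N$ suffices.

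**The adversary.** Let $p'$ be the exponent dual to $p$. In this proof, set

$$n=\lfloor T/S\rfloor\ge d,\qquad B=10\sqrt{\log(2dT)},\qquad \sigma=d^{-1/p'}/B,\qquad h=\sigma\sqrt{dn}/8 .$$

We first allow unbounded losses, extending the learner arbitrarily to out-of-range observations. Draw an index $\iota$ uniformly from $\{1,\dots,d\}$, and independent $g_1,\dots,g_S\sim\mathcal N(0,1)$. For $z=1,\dots,S$, block $z$ is a rollout of the learner with context $z$, length $n$, drift zero and $Q\equiv\sigma^2I$. Any remaining rounds have zero loss.

At the start of a block, call $i$ *admissible* if $32\,\mathcal I(he_i)\le n$. Since $\operatorname{tr}F(q)\le\sigma^{-2}$,

$$\sum_i\mathcal I(he_i)\le h^2/\sigma^2=dn/64 .$$

So at least half of the indices are admissible. Also $32h^2\le\sigma^2n^2$, because $n\ge d$. If $\iota$ is admissible, the adversary uses Lemma 2 with $H=he_\iota$ and message $g_z$. Otherwise it uses the null rollout.

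**The regret.** By Lemma 2(a), the transcript of each block has the null law whatever the value of $\iota$. By induction, the learner's history is independent of $\iota$. So in each block $\iota$ is admissible with probability at least $1/2$. Lemma 2(a) also shows that the learner's expected loss is zero.

Before the game, draw signs $\varepsilon_z\in\{\pm1\}$ with conditional mean $\mathrm{clip}_1(g_z/B)$, using independent randomness. Set $\pi(z)=-\varepsilon_ze_\iota$. By Lemma 2(b), (3) and Cauchy–Schwarz, the expected loss of $\pi$ in a block is at most $-h/(2B)+n\sigma e^{-B^2/4}$. The expected regret is therefore at least

$$\frac{Sh}{2B}-T(2dT)^{-25}\ge\frac{d^{1/p-1/2}\sqrt{ST/2}}{1600\log(2dT)}-(2dT)^{-24}.$$

**Bounded losses.** Every loss coordinate has law $\mathcal N(0,\sigma^2)$. Except with probability at most $(2dT)^{-49}$, all coordinates have absolute value at most $d^{-1/p'}$, and then all losses lie in $\mathcal L$. Replace the losses by zero from the first violation on. By Cauchy–Schwarz, this changes the expected regret by at most $2T\sqrt d\,(2dT)^{-24.5}\le(2dT)^{-23}$.

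Finally, fix a value of $(\iota,g,\varepsilon)$ whose conditional regret is at least the average. This gives a fixed policy and an adaptive adversary with the claimed regret. ∎

## C Omitted Details for Section 5

**Proof of Theorem 9.** We use a covariance $Q$ that does not depend on $q$. In general, take $Q=I/d$ and $\rho=d$. With an intercept $e$, take $Q=(ee^\top+I/d)/4$ and $\rho=2$. In both cases set $\kappa=2d\rho^2$. Then $Q\succeq I/(d\kappa)$ and $\mathbb E\|\xi\|_*^2\le1$.

Write $\tilde x=x/\sqrt{x^\top Qx}$, so that $F(q)=\int\tilde x\tilde x^\top dq$. We have

$$|\langle\ell,\tilde x\rangle|\le\rho\|\ell\|_*\qquad\text{for all }x\in\mathcal X .$$

In the general case this follows from $|\tilde x|\le\sqrt d$ and $D\le\sqrt d$. With an intercept it follows from $x^\top Qx\ge1/4$.

By the theorem of Kiefer and Wolfowitz (1960), a compact spanning set in $\mathbb R^d$ supports a distribution whose second-moment matrix $\Sigma_0$ satisfies $y^\top\Sigma_0^{-1}y\le d$ on the set. Apply this to the closure of $\{\tilde x:x\in\mathcal X\}$ and approximate. We obtain a distribution $\mu_0$ on $\mathcal X$ with $\tilde x^\top F(\mu_0)^{-1}\tilde x\le2d$ for all $x$.

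Given $\mu$, put $\mu'=(1-\gamma)\mu+\gamma\mu_0$ and $\Sigma=F(\mu')$. The probe plays $x\sim\mu'$, and we set

$$G=\tilde x^\top/\rho,\qquad H=\rho\,\Sigma^{-1}\tilde x,\qquad V_\mu(y)=\frac{\tilde y^\top\Sigma^{-1}\tilde y}{2d}.$$

Since $\Sigma\succeq\gamma F(\mu_0)$, we have $V_\mu\le1/\gamma$.

*(S1) and (S2).* By the definition of $\Sigma$, $\mathbb E[HG]=I$. For $y\in\mathcal X$, we have $y^\top Qy\le1$, and so $|\langle H,y\rangle|\le\rho\,|\tilde y^\top\Sigma^{-1}\tilde x|\le2\rho d/\gamma$. Hence $\|H\|\le2\rho d^{3/2}/\gamma\le d\kappa/\gamma$. Mixing in $\mu_0$ changes the expected loss by at most $2\gamma$.

*(S3).* We have $\mathbb E[H^\top F(q)H]=\rho^2\operatorname{tr}(F(q)\Sigma^{-1})=\kappa\int V_\mu\,dq$.

*(S4).* Since $\Sigma\succeq F(\mu)/2$, we have $\int V_\mu\,d\mu\le1$. The vectors $\tilde x$ are bounded and $\Sigma\succeq\gamma F(\mu_0)\succ0$, so $V_\mu$ is continuous in $\mu$. ∎
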